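\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Anyone but the Winner:\\ Destructive Partition of Voters in Random Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A chair who divides the voters into two subcommittees may be able to arrange that neither one nominates the candidate who would otherwise have won. For several voting systems it is NP-hard to decide whether the chair can block that candidate. We ask whether any system protects its winner in a \emph{typical} election, with votes drawn independently and uniformly at random. For anonymous and neutral systems with ranked ballots and at least three candidates, when ties eliminate, the answer is no. For every $\varepsilon>0$ there is an $N$ such that, with at least $N$ voters, one of $N$ random splits into halves keeps the winner out of the run-off with probability at least $1-\varepsilon$. The number $N$ depends neither on the system nor on the number of candidates. The same holds when ties promote, provided that ties yield few extra nominees on average. With $n$ voters and $m$ candidates, and ties eliminating, a deterministic search through logarithmically many splits fails with probability $O(1/n+m^{\gamma-1})$ for every fixed $\gamma\in(0,1)$. For $m=n^2$ this is optimal. For approval ballots, with ties eliminating, the theorem on random splits holds when $n\le 2^{(1-\gamma)m}$ or $n\ge 2^m\ln m$, but it is false for $n=\lceil 2^m/m\rceil$.
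\end{abstract}

\section{Introduction}

Many collective decisions are made in two stages. Subcommittees nominate, and the whole body then chooses among the nominees. Whoever forms the subcommittees can influence the outcome without changing a single vote. Bartholdi, Tovey, and Trick~\cite{BTT92} called this control by partition of voters, and they proposed computational hardness as a defense against it.

Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07} introduced the destructive version, in which the chair only wants to stop one candidate. They distinguished two ways to treat a tied subcommittee, Ties-Eliminate (TE) and Ties-Promote (TP). They showed that plurality, Condorcet, and approval voting are all susceptible to this type of control. The chair's problem is in P for all three, except that it is NP-complete for plurality in model TP. Later work found systems for which it is NP-hard in both models, among them Copeland voting~\cite{FHHR09}, fallback voting~\cite{EFRS15}, and a hybrid system~\cite{HHR09}.

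These results concern worst cases. A single small election proves susceptibility, and a sparse family of elections proves NP-hardness. Someone choosing a voting system would want to know more. \emph{Is there a system that treats all voters alike and all candidates alike, and whose winner usually reaches the run-off however the voters are divided?} If there is none, is there at least a system for which a damaging partition is usually hard to find?

With two candidates, majority voting gives perfect protection, since whoever has a majority overall has one in some subcommittee. With more candidates there is a great deal of room for design. We do not require a system to be monotone or efficiently computable, or to use related rules for electorates of different sizes. It may even decline to name a winner whenever that seems safer.

We show that, for uniformly random ranked votes and at least three candidates in model TE, the answer to both questions is no. The chair does not need to understand the system or to read the votes. It suffices to try a bounded number of random splits into halves and to see whom each half nominates. The bound depends only on the desired probability of success. The same is true in model TP if ties produce few extra nominees, and some such condition is necessary there.

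Table~\ref{tab:results} summarizes our bounds. Uniformity in the number of candidates matters here, because the NP-hardness results need that number to grow. The last row shows that the form of the ballot matters too. With approval ballots there are electorate sizes at which the winner can be protected with constant probability.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{||l|l|l|l||}
\hline\hline
Ballots & Range & Ties & Probability of a secure candidate\\
\hline\hline
Ranked & all $m$ & TE & $O((\ln n)^{\gamma-1})$\\
Ranked & all $m$ & TP, $\eta\to0$ & $o(1)$\\
Ranked & all $m$ & TE or TP & $O((1+\eta)^2(1/n+m^{\gamma-1}))$\\
Ranked & $m=n^2$ & TE & $\Theta(1/n)$ for the best system\\
\hline
Either & fixed $m$ & TE & $e^{-\Omega(n)}$\\
\hline
Approval & $n\le2^{(1-\gamma)m}$ or $n\ge2^m\ln m$ & TE & $o(1)$\\
Approval & $n=\lceil2^m/m\rceil$ & TE & $\ge 1/e-o(1)$ for some system\\
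\hline\hline
\end{tabular}
\caption{Results for anonymous and neutral systems with $m\ge3$ candidates and $n\to\infty$ uniformly random votes. A candidate is secure if he or she is nominated under every split into halves. The constant $\gamma\in(0,1)$ is arbitrary, and $\eta$ is the expected number of nominees of a half beyond the first.}
\label{tab:results}
\end{table}

The closest results in spirit are the quantitative Gibbard--Satterthwaite theorems~\cite{FKKN11,IKM12,MR15}. They cover essentially all systems, but they concern a voter who misreports, and they guarantee an inverse-polynomial probability of success. For control, Xia~\cite{Xia12,Xia23} analyzed the addition and deletion of votes in random elections, for generalized scoring rules and a fixed number of candidates. De Santis, Di Crescenzo, and Mustaro~\cite{DDM26} studied partitions of the candidates in a particular random two-round election.

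For partitions of the voters, Rothe and Schend~\cite{RS12} ran experiments on plurality, Bucklin, and fallback voting. Alexeev and Mixon~\cite{AM18} computed how often one of two parties can carry two districts when random voters sit on a circle. Axiomatic work on gerrymandering~\cite{BM12,Mor26} treats two-tier systems, whose second stage aggregates the district outcomes, and shows that bad profiles exist. We know of no earlier bound, valid for arbitrary anonymous and neutral systems, on how often partition of voters succeeds.

\section{Preliminaries}

An election is a pair $(C,V)$, where $C$ is a set of $m$ candidates and $V$ is a list of $n$ votes from a set $\Omega$. We write $q=|\Omega|$. For \emph{ranked ballots}, $\Omega$ consists of the $m!$ linear orders on $C$. For \emph{approval ballots}, $\Omega=\{0,1\}^C$. In a \emph{random election} the votes are independent and uniform on $\Omega$. This is the impartial culture model.

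A voting system maps each election to a possibly empty set of winners. It is \emph{anonymous} if reordering the votes does not change the winners. It is \emph{neutral} if permuting the candidates in all votes permutes the winners in the same way. We call a system \emph{fair} if it has both properties. In plurality voting, the winners are the candidates who are ranked first most often.

Let $U$ be a subcommittee, that is, a subset of the voters. In model TP, $U$ \emph{nominates} every winner of $(C,U)$. In model TE, it nominates the winner of $(C,U)$ if there is exactly one, and otherwise it nominates nobody. Given a partition $(V_1,V_2)$ of $V$, the nominees of $V_1$ and $V_2$ meet in a run-off with voter set $V$.

Throughout, $n\ge4$, $h=\lfloor n/2\rfloor$, and $H=\lceil n/2\rceil$. Following Erd\'elyi, Hemaspaandra, and Hemaspaandra~\cite{EHH15}, an \emph{equipartition} is a partition with parts of sizes $h$ and $H$. A \emph{random equipartition} is chosen uniformly and independently of the votes.

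\section{Results}\label{sec:results}

\subsubsection*{Control by Random Equipartitions}

We give the chair the following task.

\begin{description}
\item[Given:] An election $(C,V)$ and a target $c\in C$.
\item[Goal:] Find an equipartition of $V$ in which neither part nominates $c$.
\end{description}

This asks for more than destructive control by partition of voters does in~\cite{HHR07}. The parts must be balanced, and a defeat of $c$ in the run-off does not count as a success. Our attacks therefore also work for the original problem, and they work whatever rule is used in the run-off.

\begin{definition}
A partition \emph{precludes} $c$ if neither part nominates $c$. A candidate is \emph{secure} if no equipartition precludes him or her. Given a system, a tie-handling model, $m$, and $n$, the \emph{surplus} is
\[
\eta=\max_{s\in\{h,H\}}\E\max(\nu_s-1,0),
\]
where $\nu_s$ is the number of candidates nominated by $s$ random votes.
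\end{definition}

In model TE the surplus is always $0$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are an integer $N$ and a number $\eta_0>0$ with the following property. Take any fair system with ranked ballots, any $m\ge3$, and any $n\ge N$. Use model TE, or model TP with $\eta\le\eta_0$. Draw a random election and $N$ independent random equipartitions. Then, with probability at least $1-\varepsilon$, every candidate is precluded by at least one of them.
\end{theorem}

Since the theorem covers all candidates at once, the target may be chosen after the votes are cast. In particular, it may be the winner. If winners can be computed in polynomial time, then the chair can check each trial, and we get an efficient attack.

\begin{corollary}\label{cor:easy}
Let $n\to\infty$, with $m=m(n)\ge3$. In each of the following cases, trying $n$ random equipartitions takes polynomial time and, with probability $1-o(1)$, yields for every candidate of a random election a partition that precludes him or her.
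\begin{enumerate}
\item Any fair system with ranked ballots and polynomial-time computable winners, in model TE.
\item Plurality voting in model TP, if $m\ln m=o(n)$.
\end{enumerate}
\end{corollary}

The second case is the one shown NP-complete in~\cite{HHR07}. Example~\ref{ex:needed} shows that Theorem~\ref{thm:main} needs three candidates, anonymity, neutrality, and a restriction on ties in model TP.

\subsubsection*{Many Candidates}

With many candidates, a short deterministic search suffices. To \emph{test} an equipartition means to ask, for each part, whether it nominates the target.

\begin{theorem}\label{thm:many}
There is a deterministic procedure that tests at most $1+\log_2\min(m,n)$ equipartitions and has the following property. For every $\gamma\in(0,1)$, every fair system with ranked ballots, every $m\ge3$, and either tie-handling model, the probability that a random election has a target for which the procedure finds no precluding equipartition is
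\[
O\left((1+\eta)^2\left(\frac1n+\frac1{m^{1-\gamma}}\right)\right).
\]
The implied constant depends only on $\gamma$.
\end{theorem}

The term $1/n$ cannot be improved, even by a chair with unlimited time.

\begin{theorem}\label{thm:tight}
Consider plurality voting in model TE with $m=n^2$. With probability at least $1/(32n)$, a random election has a unique winner who is nominated under every partition and who wins the run-off under every equipartition.
\end{theorem}

So at this size no fair system with ranked ballots has a secure candidate more often than plurality does, up to a constant factor.

\subsubsection*{Few Candidates}

With few candidates there is an attack on every nearly uniform election. It does not consult the voting system at all.

\begin{theorem}\label{thm:few}
Let $m\ge3$ and $n\ge300q^3$, with either type of ballot. Suppose that the number of times each possible vote occurs in $V$ is within $n/(100q^3)$ of $n/q$. Then there is a distribution on equipartitions of $V$ that, for every fair system in model TE and every candidate $c$, precludes $c$ with probability at least $1/6$. Consequently, under every fair system in model TE, a random election has a secure candidate with probability at most $2q\exp(-n/(5000q^6))$.
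\end{theorem}

\begin{corollary}\label{cor:uniform}
Let $\gamma\in(0,1)$. For every fair system with ranked ballots in model TE and every $m\ge3$, a random election has a secure candidate with probability $O((\ln n)^{\gamma-1})$. The implied constant depends only on $\gamma$.
\end{corollary}

\subsubsection*{Approval Ballots}

Any two rankings differ only in the names of the candidates, so a neutral system cannot regard one ranking, taken alone, as special. Approval vectors can differ in their number of approvals. This changes the answer.

\begin{theorem}\label{thm:approval}
Consider approval ballots in model TE.
\begin{enumerate}
\item For every $\varepsilon>0$ and $\gamma\in(0,1)$ there is an $N$ such that the conclusion of Theorem~\ref{thm:main} holds for every fair system whenever $m\ge3$, $n\ge N$, and either $n\le2^{(1-\gamma)m}$ or $n\ge2^m\ln m$.
\item There is a fair system with polynomial-time computable winners such that, for $n=\lceil2^m/m\rceil$ and $m\to\infty$, with probability at least $1/e-o(1)$ a random election has a unique winner who remains the unique winner under every partition.
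\end{enumerate}
\end{theorem}

\section{Proofs}

We first bound what a small group of votes reveals about a nomination. We then give the attacks for many and for few candidates, and we combine their analyses to handle random equipartitions. The examples that limit the results come last.

\subsection{Proving That Few Votes Reveal Little}\label{sec:little}

Fix a fair system, a tie-handling model, $m\ge3$, $n$, and a candidate $c$. Put
\[
t=1+\eta,\qquad \mu=t/m.
\]
Then $1/m\le\mu\le1$. Let $s\in\{h,H\}$. By neutrality, $s$ random votes nominate $c$ with probability at most $\mu$.

Define $F_s:\Omega^s\to[0,1]$ to be $1$ if the votes nominate $c$, and to be a constant $\alpha_s$ otherwise. Choose $\alpha_s\in[0,\mu]$ so that $\E F_s=\mu$. The function $F_s$ is symmetric in its arguments and is invariant under permutations of the candidates that fix $c$.

For a list $D$ of at most $s$ votes, let $F_s(D)$ be the expectation of $F_s$ when $D$ is filled up with fresh random votes. For a single random vote $v$, put
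\[
w_s=s\,\Var F_s(v),\qquad w=\max(w_h,w_H).
\]
By neutrality, $w$ does not depend on $c$.

Let $\varphi(x)=x\ln x-x+1$, with $\varphi(0)=1$. We use two inequalities:
\begin{equation}\label{eq:phi}
(x-1)^2\le2\max(1,x)\,\varphi(x)\quad(x\ge0),
\qquad x\le6\varphi(x)\quad(x\ge2).
\end{equation}
The first is Taylor's formula, since $\varphi(1)=\varphi'(1)=0$ and $\varphi''(x)=1/x$. The second holds at $x=2$, and $\varphi(x)/x$ increases for $x\ge1$.

The next lemma collects standard estimates. Our use of entropy, here and in Lemma~\ref{lem:ranked}, follows the entropic proof of Chang's inequality~\cite{IMR14}.

\begin{lemma}\label{lem:block}
Let $D$ consist of $d\le s$ random votes. Then
\begin{enumerate}
\item $\E\,\varphi(F_s(D)/\mu)\le(\ln m)/\lfloor s/d\rfloor$ if $d\ge1$;
\item $\E\bigl[F_s(D)\,\one\{F_s(D)>2\mu\}\bigr]\le12(d/s)\,\mu\ln m$;
\item $\Var F_s(D)\le(d/s)\,w+(d/s)^2\mu$.
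\end{enumerate}
\end{lemma}

\begin{proof}
The function $p=F_s/\mu$ is a probability density with respect to the uniform distribution on $\Omega^s$. Since $p\le m$, its relative entropy $\E[p\ln p]$ is at most $\ln m$. By subadditivity of entropy, the relative entropies of its marginals on disjoint groups of coordinates sum to at most $\E[p\ln p]$. There are $\lfloor s/d\rfloor$ disjoint groups of $d$ coordinates, and each marginal has density $F_s(D)/\mu$. This proves part~1.

Part~2 is trivial for $d=0$. Otherwise it follows from part~1, the second inequality in~\eqref{eq:phi}, and $\lfloor s/d\rfloor\ge s/(2d)$.

For part~3 we use the Hoeffding decomposition (see~\cite[Chapter~8]{OD14}). It writes $F_s$ as a sum of pairwise orthogonal functions $G_I$, $I\subseteq\{1,\dots,s\}$, such that the conditional expectation of $F_s$ given the votes in any set $J$ is $\sum_{I\subseteq J}G_I$. By symmetry, $\E G_I^2$ depends only on $|I|$. Let $W_k=\sum_{|I|=k}\E G_I^2$. Then $W_1=w_s$ and $\sum_kW_k=\E F_s^2\le\mu$. Hence
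\[
\Var F_s(D)=\sum_{k=1}^{d}\frac{\binom dk}{\binom sk}W_k
\le\sum_{k\ge1}(d/s)^kW_k\le(d/s)\,w+(d/s)^2\mu.\qedhere
\]
\end{proof}

The following lemma is the only step in the upper bounds that needs the ballots to be rankings.

\begin{lemma}\label{lem:ranked}
For ranked ballots and every $\gamma\in(0,1)$,
\[
mw\le t^2\left(2e\,m^{\gamma-1}\ln m+\frac{3}{\gamma^2n}\right).
\]
\end{lemma}

\begin{proof}
Two rankings that put $c$ in the same position differ by a permutation of the candidates that fixes $c$. So $F_s(v)/\mu$ takes a single value $x_j$ on all rankings with $c$ in position $j$. By the definition of $w_s$ and part~1 of Lemma~\ref{lem:block},
\[
w_s=\frac{s\mu^2}{m}\sum_{j=1}^m(x_j-1)^2,
\qquad
\frac sm\sum_{j=1}^m\varphi(x_j)\le\ln m.
\]
By~\eqref{eq:phi}, the positions with $x_j\le em^\gamma$ contribute at most $2em^\gamma\mu^2\ln m$ to $w_s$.

For the other positions, $\varphi(x_j)\ge x_j(\ln x_j-1)\ge\gamma x_j\ln m$. Their values $x_j$ therefore sum to at most $m/(\gamma s)$. So they contribute at most
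\[
\frac{s\mu^2}{m}\left(\frac m{\gamma s}\right)^2=\frac{\mu^2m}{\gamma^2s}.
\]
Now add the two contributions, multiply by $m$, and use $s\ge n/3$.
\end{proof}

\subsection{Proving the Bound for Many Candidates}

Move the voters gradually until the two halves have changed places. If $c$ is nominated throughout, then at some point the nomination passes from one half to the other. So two almost disjoint groups both nominate $c$, which should have probability about $\mu^2$. Rotating two halves and applying a discrete intermediate value argument is a classical device, used for two-party districting in~\cite{AM18}. Our difficulty is that the handover can happen at about $n$ places, which is too many for a union bound. We locate it by bisection, and we charge it to the scale at which the overlap of the two groups stops favoring $c$.

\begin{construction}[Bisection of depth $r$]\label{con:bisect}
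Let $r\ge1$ and $2^r\le H$. Number the voters $1,\dots,n$. For $0\le k\le H$, let
\[
S_k=\{k+1,\dots,\min(n,k+H)\},
\]
and let $T_k$ be its complement. Each $(S_k,T_k)$ is an equipartition. Moreover, $S_H=T_0$ and $T_H=S_0$.

Test $(S_0,T_0)$, and halt with success if it precludes $c$. Otherwise, set $(P_k,Q_k)=(S_k,T_k)$ for all $k$ if $S_0$ nominates $c$, and set $(P_k,Q_k)=(T_k,S_k)$ for all $k$ if it does not. In both cases $P_0=Q_H$ nominates $c$.

We maintain an interval $[i,j]$ such that both $P_i$ and $Q_j$ nominate $c$. Start with $[0,H]$ and repeat the following step $r$ times. Test $(P_k,Q_k)$ for $k=\lfloor(i+j)/2\rfloor$.
\begin{itemize}
\item If $P_k$ nominates $c$, continue with $[k,j]$.
\item Otherwise, if $Q_k$ nominates $c$, continue with $[i,k]$.
\item Otherwise, halt with success.
\end{itemize}
If there is no success in these $r$ steps, the procedure \emph{fails for $c$}.
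\end{construction}

\begin{lemma}\label{lem:bisect}
For either type of ballot, the expected number of candidates of a random election for whom bisection of depth $r$ fails is at most
\[
800\left(\frac{rt^2\ln m}{m}+mw+\frac{t}{2^r}\right).
\]
\end{lemma}

\begin{proof}
Fix $c$ and one of the two possible choices of the sequence $(P_k,Q_k)$. We will sum over both choices at the end. All sets of voters below are thus fixed in advance, and we are not conditioning on the course of the procedure.

The intervals that can occur form a binary tree of depth $r$. At depth $\ell$ there are $2^\ell$ intervals, each of length $\lfloor H/2^\ell\rfloor$ or $\lceil H/2^\ell\rceil$. Call $P_i$ and $Q_j$ the \emph{sides} of $[i,j]$, and call $D=P_i\cap Q_j$ its \emph{overlap}. We also write $D$ for the votes of these voters. At most one voter leaves when we pass from $P_k$ to $P_{k+1}$, so $|D|\le j-i$. At depth $\ell\ge1$ this gives
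\begin{equation}\label{eq:size}
|D|\le\lceil H/2\rceil\le h
\qquad\text{and}\qquad
|D|/s\le4/2^\ell\quad\text{for }s\in\{h,H\}.
\end{equation}

Let $F^*(D)=\max(F_h(D),F_H(D))$. Call an interval other than the root \emph{heavy} if $F^*(D)>2\mu$, and \emph{light} otherwise. The root is heavy by convention.

If the procedure fails, there is a path from the root to a leaf along which both sides of every interval nominate $c$. So one of the following two cases occurs.

\medskip\noindent
\textbf{Case 1: Some heavy interval has a light child, both of whose sides nominate $c$.}
Fix a parent at depth $\ell<r$ and one of its children, with overlaps $D$ and $D'$, respectively. They have a side $A$ in common, and $A$ contains both $D$ and $D'$. The child's other side $B$ satisfies $A\cap B=D'$.

The votes in $A$ determine whether $A$ nominates $c$, whether the parent is heavy, and whether the child is light. Given these votes, $B$ nominates $c$ with probability at most $F_{|B|}(D')$. This is at most $2\mu$ if the child is light. So the probability of Case~1 for this pair is at most
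\[
2\mu\cdot\Pr[A\text{ nominates }c\text{ and the parent is heavy}].
\]
For $\ell=0$, the last probability is at most $\mu$. For $\ell\ge1$, conditioning on $D$ bounds it by
\[
\E\bigl[F^*(D)\one\{F^*(D)>2\mu\}\bigr]
\le\sum_{s\in\{h,H\}}\E\bigl[F_s(D)\one\{F_s(D)>2\mu\}\bigr]
\le\frac{96\mu\ln m}{2^\ell},
\]
where we used~\eqref{eq:size} and part~2 of Lemma~\ref{lem:block}. There are $2^{\ell+1}$ pairs for each $\ell$. Hence Case~1 has probability at most $384r\mu^2\ln m$.

\medskip\noindent
\textbf{Case 2: Both sides of some heavy leaf nominate $c$.}
Fix a leaf with overlap $D$. Given $D$, the nominations of its two sides are independent. So the probability for this leaf is at most
\[
\E\bigl[F^*(D)^2\one\{F^*(D)>2\mu\}\bigr]
\le4\sum_{s\in\{h,H\}}\Var F_s(D)
\le8\left(\frac{4w}{2^r}+\frac{16\mu}{4^r}\right).
\]
The first inequality holds because $x>2\mu$ implies $x^2\le4(x-\mu)^2$. The second uses~\eqref{eq:size} and part~3 of Lemma~\ref{lem:block}. There are $2^r$ leaves, so Case~2 has probability at most $32w+128\mu/2^r$.

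\medskip
Add the two cases, and multiply by $2$ for the choice of $(P_k,Q_k)$ and by $m$ for the choice of $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Use bisection of depth $r=\lfloor\log_2\min(m,H)\rfloor$. It makes at most $r+1$ tests. We have $r\le\log_2m$ and $2^{-r}\le2/m+4/n$. Apply Lemma~\ref{lem:bisect}, and apply Lemma~\ref{lem:ranked} with $\gamma/2$ in place of $\gamma$. The logarithmic factors are $O(m^{\gamma/2})$, and the theorem follows.
\end{proof}

\subsection{Proving the Bound for Few Candidates}

The \emph{histogram} of a list of votes is the vector that records how often each $\sigma\in\Omega$ occurs. By anonymity, it determines the nominees. We will choose the histogram of one half from a distribution so wide that it hides the irregularities of $V$. Each half then nominates $c$ with probability about $1/m$, and $2/m<1$.

\begin{construction}[Boxes of radius $R$]\label{con:box}
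Let $u=\lfloor h/q\rfloor$, and let $R\ge1$ be an integer with $2qR\le u$. For $s\in\{h,H\}$ and $\tau\in\Omega$, let
\[
B_{s,\tau}=\Bigl\{X\in\mathbb Z^\Omega:\ \sum_\sigma X_\sigma=s
\text{ and }|X_\sigma-u|\le R\text{ for all }\sigma\ne\tau\Bigr\}.
\]
This set has $(2R+1)^{q-1}$ elements. Since $0\le s-qu\le q$, each of them satisfies $|X_\tau-u|\le q+(q-1)R\le2qR$. So each is nonnegative, and thus is a histogram.

Let $\beta_s$ be the distribution obtained by choosing $\tau$ uniformly from $\Omega$ and then $X$ uniformly from $B_{s,\tau}$.
\end{construction}

\begin{lemma}\label{lem:box}
Take a fair system with $m\ge3$. Suppose that the expected number of nominees is at most $9/8$ under both $\beta_h$ and $\beta_H$. Suppose also that the histogram $Z$ of $V$ satisfies
\begin{equation}\label{eq:flat}
|Z_\sigma-2u|\le R/(6q)\quad\text{for all }\sigma\in\Omega.
\end{equation}
Choose $\tau$ and $X$ as in the definition of $\beta_h$. Then for each $c$, with probability at least $1/6$, we have $Z-X\in B_{H,\tau}$ and neither $X$ nor $Z-X$ nominates $c$.
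\end{lemma}

\begin{proof}
Each $\beta_s$ is invariant under all permutations of $\Omega$, and so under renaming the candidates. By neutrality, $c$ is nominated with probability at most $9/(8m)\le3/8$ under $\beta_s$. In particular, this bounds the probability that $X$ nominates $c$.

Fix $\tau$. The entries of $Z-X$ sum to $H$. For $\sigma\ne\tau$, the number $Z_\sigma-X_\sigma-u$ is uniform on $\{-R,\dots,R\}$ shifted by $Z_\sigma-2u$. By~\eqref{eq:flat}, it falls outside $\{-R,\dots,R\}$ with probability at most $1/(12q)$. So $Z-X\notin B_{H,\tau}$ with probability at most $1/12$.

The map $X\mapsto Z-X$ is injective, and $|B_{h,\tau}|=|B_{H,\tau}|$. So the probability that $Z-X$ lies in $B_{H,\tau}$ and nominates $c$ is at most the fraction of $B_{H,\tau}$ that nominates $c$. Averaged over $\tau$, this is at most $3/8$.

The probability that remains is at least $1-3/8-1/12-3/8=1/6$.
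\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $R=\lfloor u/(2q)\rfloor$. Since $n\ge300q^3$, we have $R\ge n/(4q^2)-2\ge n/(8q^2)$. Hence
\[
\frac R{6q}\ge\frac n{48q^3}\ge\frac n{100q^3}+3.
\]
As $|2u-n/q|\le3$, condition~\eqref{eq:flat} holds. In model TE there is at most one nominee, so Lemma~\ref{lem:box} applies.

Draw $\tau$ and $X$. If $Z-X\in B_{H,\tau}$, divide $V$ into parts with histograms $X$ and $Z-X$. Otherwise, use any equipartition. This is the required distribution.

Finally, Hoeffding's inequality says that a binomial variable with $n$ trials differs from its mean by more than $a$ with probability at most $2e^{-2a^2/n}$. Apply it to each $Z_\sigma$ with $a=n/(100q^3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
We may assume that $n$ is large. If $m!\le n^{1/7}$, Theorem~\ref{thm:few} gives the bound $2n^{1/7}\exp(-n^{1/7}/5000)$. Otherwise $m\ln m>(\ln n)/7$, so $m$ is at least a constant multiple of $\ln n/\ln\ln n$. In that case apply Theorem~\ref{thm:many} with $\gamma/2$ in place of $\gamma$.
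\end{proof}

\subsection{Proving That Random Equipartitions Suffice}

\subsubsection{Ranked Ballots}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We will choose $\eta_0\le1$, so that $t\le2$. For a given $V$, let $p_c$ be the probability that one random equipartition precludes $c$. We first find an $m_0$ and handle all $m\ge m_0$. We then handle each of the finitely many smaller values.

\medskip\noindent
\textbf{Case 1: $m$ is large.}
Choose $r\ge1$ with $1600/2^r\le\varepsilon/8$. By Lemma~\ref{lem:ranked}, there are $m_0$ and $n_0$, depending only on $\varepsilon$, with the following property. For $m\ge m_0$ and $n\ge n_0$, we have $2^r\le H$, and the bound in Lemma~\ref{lem:bisect} is at most $\varepsilon/4$.

Bisection of depth $r$ only ever tests equipartitions from a fixed list of $L=2^r$. Shuffle the voters uniformly before running it. Each equipartition on the list then becomes a random equipartition of $V$. So if $p_c\le1/(2L)$, bisection fails for $c$ with probability at least $1/2$ over the shuffle. A shuffled random election is again a random election. Therefore
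\[
\Pr[\,p_c\le1/(2L)\text{ for some }c\,]\le\varepsilon/2.
\]

Next, $\E\sum_c(1-p_c)$ is the expected number of candidates nominated under one random equipartition. This is at most $2t\le4$. So the expected number of candidates who have $p_c>1/(2L)$ and escape all $N$ trials is
\[
\E\sum_{c:\,p_c>1/(2L)}(1-p_c)^N\le4\left(1-\frac1{2L}\right)^{N-1}.
\]
This is at most $\varepsilon/2$ when $N$ is large enough in terms of $\varepsilon$.

\medskip\noindent
\textbf{Case 2: $m$ is fixed, with $3\le m<m_0$.}
Choose $\rho\ge1$ with $2q\exp(-2(\rho/(12q))^2)\le\varepsilon/2$. Use Construction~\ref{con:box} with $R=\lceil\rho\sqrt n\,\rceil$, which is allowed for large $n$. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$ all $Z_\sigma$ are within $\rho\sqrt n/(12q)$ of $n/q$. For large $n$ this implies~\eqref{eq:flat}. Fix such a $V$.

Let $M_s(X)=q^{-s}s!/\prod_\sigma X_\sigma!$ be the probability that $s$ random votes have histogram $X$. All entries of $Z$, and of the histograms in the boxes, are within $O(\sqrt n)$ of their expected values. So Stirling's formula gives a $\kappa>0$, depending only on $q$ and $\rho$, such that for large $n$,
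\[
M_s(X)\ge\kappa\,n^{-(q-1)/2}\quad\text{for all }X\in B_{s,\tau},
\qquad M_n(Z)\le\kappa^{-1}n^{-(q-1)/2}.
\]
We also have $\beta_s(X)\le(2R+1)^{-(q-1)}\le n^{-(q-1)/2}$. Hence $\beta_s\le M_s/\kappa$ everywhere, and the expected number of nominees under $\beta_s$ is at most $1+\eta/\kappa$. If $\eta_0\le\kappa/8$, then Lemma~\ref{lem:box} applies.

Let $X\in B_{h,\tau}$ and $Z-X\in B_{H,\tau}$. A uniformly chosen set of $h$ voters of $V$ has histogram $X$ with probability
\[
\frac{\prod_\sigma\binom{Z_\sigma}{X_\sigma}}{\binom nh}
=\frac{M_h(X)\,M_H(Z-X)}{M_n(Z)}
\ge\kappa^3n^{-(q-1)/2}\ge\kappa^3\beta_h(X).
\]
Sum this over all $X$ that, for some $\tau$, satisfy the conclusion of Lemma~\ref{lem:box}. We obtain $p_c\ge\kappa^3/6$ for every $c$. So some candidate escapes all $N$ trials with probability at most $m(1-\kappa^3/6)^N$, which is at most $\varepsilon/2$ for large $N$.

\medskip
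Finally, take $N$ above all of the finitely many lower bounds imposed on $n$ and $N$, and take $\eta_0$ below all of the finitely many upper bounds imposed on it. None of these bounds depends on the system.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:easy}]
Part~1 is immediate from Theorem~\ref{thm:main}. For part~2 it suffices to show that $\eta\to0$.

Let $s\in\{h,H\}$, and let $\pi_s(x)$ be the probability that $s$ random votes have the vector $x$ of plurality scores. If $c$ is a winner at $x$, then $c$ is the unique winner at the vector $x+e_c$ that gives $c$ one more point. So the map $(x,c)\mapsto x+e_c$ is injective on such pairs. With $\lambda=(s+1)/m$, we have
\[
\pi_s(x)=\pi_{s+1}(x+e_c)\,(x_c+1)/\lambda.
\]
Summing over these pairs gives $\E\nu_s\le\E Y/\lambda$, where $Y$ is the highest score among $s+1$ random votes.

Each score is binomial with mean $\lambda$. So for every $\theta>0$,
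\[
e^{\theta\E Y}\le\E e^{\theta Y}\le m\exp(\lambda(e^\theta-1)),
\qquad\text{and hence}\qquad
\E\nu_s\le\frac{\ln m}{\theta\lambda}+\frac{e^\theta-1}{\theta}.
\]
By assumption, $(\ln m)/\lambda\to0$. Letting first $n\to\infty$ and then $\theta\to0$ gives $\limsup\E\nu_s\le1$. Plurality always has a winner, so $\eta\to0$.
\end{proof}

\subsubsection{Approval Ballots}

\begin{proof}[Proof of Theorem~\ref{thm:approval}, part 1]
The proof of Theorem~\ref{thm:main} used ranked ballots only to make $mw$ small in Case~1. So it suffices to show that $mw\to0$ as $m\to\infty$, uniformly over all fair systems and both ranges of $n$. Here $\mu=1/m$. Put $x(v)=F_s(v)/\mu$. Then
\begin{equation}\label{eq:app}
w_s=s\mu^2\,\E(x(v)-1)^2
\qquad\text{and}\qquad
s\,\E\varphi(x(v))\le\ln m.
\end{equation}

Suppose that $n\ge2^m\ln m$. Each vote has probability $2^{-m}$, and $s\ge n/3$. So~\eqref{eq:app} gives $\varphi(x(v))\le3$, and hence $x(v)\le5$, for every $v$. By~\eqref{eq:phi} and~\eqref{eq:app}, $mw\le10(\ln m)/m$.

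Now suppose that $n\le2^{(1-\gamma)m}$. Choose $\delta\in(0,1/2)$ whose binary entropy is at most $\gamma/2$. Call a vote \emph{lopsided} if it has fewer than $\delta m$ ones or fewer than $\delta m$ zeros. There are at most $2^{1+\gamma m/2}$ lopsided votes. Since $|F_s(v)-\mu|\le1$, they contribute at most
\[
n\,2^{1+\gamma m/2-m}\le2^{1-\gamma m/2}
\]
to $w_s$.

In any other vote $v$, at least $\delta m$ candidates have the same entry as $c$. Given $v$, these candidates are equally likely to be nominated, by neutrality. In model TE at most one of them is nominated. So $F_s(v)\le1/(\delta m)+\alpha_s$, and thus $x(v)\le1+1/\delta$. By~\eqref{eq:phi} and~\eqref{eq:app},
\[
mw\le2\left(1+\frac1\delta\right)\frac{\ln m}{m}+m\,2^{1-\gamma m/2},
\]
which tends to $0$.
\end{proof}

\subsection{Proving the Limits of the Results}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Consider the event that one candidate $c$ is ranked first exactly three times and that every other candidate is ranked first at most once. For $m=n^2$ and $n\ge4$, its probability is
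\[
\binom n3\frac1{m^2}\prod_{i=1}^{n-3}\left(1-\frac im\right)
\ge\frac1{16n}\cdot\frac12.
\]
On this event $c$ is the unique winner. In every partition, one part contains at least two of $c$'s supporters, and that part nominates $c$. In an equipartition, the other part has at least two voters, all with different first choices. It is tied and nominates nobody. So $c$ is alone in the run-off and wins it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approval}, part 2]
Call a vote a \emph{singleton} if it approves exactly one candidate. Consider the following system. If exactly one vote is a singleton, then the candidate it approves is the only winner. Otherwise, all candidates win. This system is fair, and its winners are computable in polynomial time.

A random vote is a singleton with probability $m/2^m$. So for $n=\lceil2^m/m\rceil$, there is exactly one singleton with probability tending to $1/e$. Suppose that there is, and that it approves $c$. Under every partition, the part that contains the singleton nominates $c$, and the other part is tied. So $c$ is alone in the run-off and wins it.
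\end{proof}

\begin{example}\label{ex:needed}
The remaining hypotheses of Theorem~\ref{thm:main} on the system and the candidates are needed as well.
\begin{enumerate}
\item \emph{Three candidates.} Take plurality with $m=2$ and $n$ odd. The winner has a strict majority in some part of every partition.
\item \emph{Anonymity.} Order the voters by seniority, and elect the first choice of the most senior voter present. This system is neutral. The part containing the most senior voter always nominates the overall winner.
\item \emph{Neutrality.} Elect the alphabetically first candidate among those who are somebody's first choice. This system is anonymous. Any part containing a voter who ranks the overall winner first nominates that candidate.
\item \emph{Small surplus in model TP.} Use plurality if the number of voters is a power of $3$, and let all candidates tie otherwise. This system is fair. If $n$ is a power of $3$, then every partition has a part of even size, which nominates everyone. The run-off is then the original election.
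\end{enumerate}
\end{example}

\section{Conclusions}

We asked whether a fair voting system can usually keep its winner in the run-off against a chair who partitions the voters. For uniformly random ranked votes and at least three candidates, it cannot do so in model TE, nor in model TP with small surplus. Computational hardness does not help in these settings either, since a bounded number of random equipartitions suffices. With approval ballots, protection with constant probability is possible in model TE, but among large electorates only when $n=2^{(1+o(1))m}$.

Our results concern the impartial culture, in which no candidate has a real advantage. They do not apply to lopsided elections, and they leave the worst-case hardness results intact.

We have also not determined the best rate that holds for all $m\ge3$ at once. For ranked ballots in model TE, the probability of a secure candidate is $O(1/n)$ when $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$, and it is far smaller when $m!\le n^{1/7}$. Just above the latter range, however, our bound is only $O((\ln n)^{\gamma-1})$. We leave open whether a bound of $n^{-1+o(1)}$ holds throughout. By Theorem~\ref{thm:tight}, that exponent would be optimal.

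\end{document}
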